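\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Supp}{Supp}

\title[An infinite-order transition and the loss of simultaneity]{An infinite-order transition and the loss of simultaneous symmetry breaking in a three-species spherical spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

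\begin{document}

\begin{abstract}
Bates and Sohn proved that two species of a spherical spin glass break replica symmetry simultaneously if they interact quadratically, or if they interact at all and every species feels an external field. We show by example what can happen just outside these hypotheses. The example has three species, a strictly convex polynomial covariance of degree five, quartic couplings between species, and fields on two of the species. Near a certain inverse temperature $\beta_c$, all three species have full replica symmetry breaking. It is simultaneous just below $\beta_c$, and it is not simultaneous at or just above $\beta_c$.

The transition is of Berezinskii--Kosterlitz--Thouless type. As $\beta\uparrow\beta_c$, a fixed interval of overlaps in one species is matched with overlaps of size $\exp(-(K+o(1))/\sqrt{\beta_c-\beta})$ in another. Just above $\beta_c$, the Parisi measure has a power singularity whose exponent varies continuously with temperature. The limiting free energy is infinitely differentiable at $\beta_c$. For all field strengths in an interval, with at most one exception, it is not analytic there.
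\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and background}

The order parameter of a multi-species spin glass assigns an overlap distribution to each species. Panchenko \cite{Pan} raised the possibility that these distributions have different numbers of levels. For spherical models, Bates and Sohn \cite{BS} gave conditions under which two of them are related by an increasing, measure-preserving bijection, and called this \emph{simultaneous} symmetry breaking. A quadratic interaction between the two species is enough. So is an interaction of any degree, provided every species has an external field \cite[Thm.~2.7 and Ex.~2.8]{BS}. Chen and Mourrat \cite{CM1} proved results of this kind for vector spins and non-convex interactions, and Kim \cite{Kim} did so for the multi-species Sherrington--Kirkpatrick model.

This paper concerns the boundary of the phenomenon. Is simultaneity decided by the Hamiltonian, or can it change with temperature inside a phase where every species breaks symmetry? When it holds, is there any control on the bijection? If it is lost, does the free energy notice? We answer these questions with one example, which would satisfy the hypotheses of \cite{BS} if a field were added on its second species. In this example, simultaneity is lost on cooling, the bijection degenerates at an essentially singular rate, and the free energy has a transition of infinite order.

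The variational formula for these models is now well understood. It holds without convexity and has a unique minimizer \cite{CM2,CIM}. The shape of the minimizer has mostly been studied for one species, where many patterns of symmetry breaking are known; see for instance \cite{CL,AZ}. Jagannath and Tobasco \cite{JT} showed that a single-species minimizer consists of finitely many atoms together with the explicit density $-((\xi'')^{-1/2})''$ on finitely many intervals. With several species, this explicit density is replaced by a differential equation, and our example exploits a bifurcation of that equation. We know of no earlier example of an infinite-order transition in a mixed $p$-spin model with finitely many species.

The bifurcation is a collision of two equilibria. The idea that such a collision produces the scaling $\exp(-K/\sqrt{\beta_c-\beta})$, which Kosterlitz found in the planar XY model \cite{Kos}, is familiar from renormalization group theory \cite{KLSS}. Here the logarithm of one species' overlap plays the part of the renormalization scale.

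The argument is arranged as follows.
\begin{itemize}
\item The rest of this section defines the model and recalls what we need from \cite{BS}. Section \ref{sec_main} states the results.
\item Section \ref{sec_crit} gives a criterion for a measure to be the minimizer.
\item Section \ref{sec_ode} derives the differential equation and constructs a surface of solutions on each side of the transition. The main step is Proposition \ref{prop_W}, which says that the two surfaces join smoothly.
\item Section \ref{sec_proof} selects the minimizer from this surface and proves the theorems.
\end{itemize}

\subsection{The setting: a model with three species}
Write $N=N_1+N_2+N_3$, where $N_i/N\to1/3$. A configuration is $\sigma=(\sigma(1),\sigma(2),\sigma(3))$, with $\sigma(i)$ on the sphere of radius $\sqrt{N_i}$ in $\mathbb R^{N_i}$. The overlap of $\sigma$ and $\sigma'$ is the vector $q(\sigma,\sigma')$ with entries $\langle\sigma(i),\sigma'(i)\rangle/N_i$. We write overlap vectors as $q=(q_1,q_2,q_3)=(x,y,u)$ and order them coordinatewise. Let $H_N$ be the centered Gaussian process with covariance $N\xi(q(\sigma,\sigma'))$, where
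\begin{equation}\label{model}
3\xi(x,y,u)=a(x)+\frac{y^2}2+\frac{u^2}2+\frac{(\kappa x+\nu u)y^3}{3},\qquad a(x)=\frac{11x^2}{6}+\frac{x^3}{12}+\frac{x^5}{30}.
\end{equation}
The couplings satisfy $\kappa,\nu>0$ and $\kappa+\nu\le1/6$. By diagonal dominance, $\nabla^2\xi$ is positive definite on $[0,1]^3$. The external fields are $(h_1,h_2,h_3)=(h,0,\sqrt{3/2})$, and the limiting free energy is
\[
F(\beta,h)=\lim_{N\to\infty}\frac1N\log\int\exp\Big(\beta H_N(\sigma)+\beta\sum_{i}h_i\langle\sigma(i),\one\rangle\Big)\,\dd\sigma ,
\]
where $\dd\sigma$ is the uniform probability measure.

\subsection{The Crisanti--Sommers formula}
Let $\MM$ be the set of probability measures on $[0,1)^3$ with compact, totally ordered support. In the notation of \cite{BS}, these are the measures $\zeta\circ\Phi^{-1}$. We absorb the fields into the covariance by setting
\[
V(q)=3\xi(q)+h^2x+\tfrac32u .
\]
For $\zeta\in\MM$, let $\Delta_i(z)=\int_z^1\zeta(q_i\le z')\,\dd z'$ and
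\begin{equation}\label{B_def}
6B(\zeta)=\sum_{i=1}^3\Big[\int_0^{q_i^*}\frac{\dd z}{\Delta_i(z)}+\log(1-q_i^*)\Big]+\beta^2\Big[V(\one)-\int V\,\dd\zeta\Big].
\end{equation}
Here $q^*$ is the largest point of $\Supp(\zeta)$; any larger point of $[0,1)^3$ gives the same value. Define also
\begin{equation}\label{G_def}
D_i=\beta\Delta_i,\qquad g_i(z)=\int_0^z\frac{z-z'}{D_i(z')^2}\,\dd z',\qquad G(q)=V(q)-\sum_{i}g_i(q_i).
\end{equation}

\begin{known}[{\cite[Cor.~2.3 and Thm.~2.13]{BS}}]\label{thm_BS}
Almost surely, $F(\beta,h)=\min_{\MM}B$. Every minimizer satisfies $\nabla G=0$ on its support.
\end{known}

The first assertion rests on the Parisi formula of \cite{BS2}. We call the minimizer the \emph{Parisi measure}. All our statements about overlaps refer to this measure. Following \cite[Def.~2.5]{BS}, it is \emph{$(i,j)$-simultaneous} if
\[
q_i<q_i'\iff q_j<q_j'\qquad\text{for all }q,q'\in\Supp(\zeta).
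\]
A species has \emph{full} symmetry breaking if the support of its marginal contains an interval.

\section{Main results}\label{sec_main}

\subsection{The parameters}
Let $m=a'''/(2(a'')^{3/2})=-((a'')^{-1/2})'$. Direct computation gives
\[
a''(\tfrac12)=4,\qquad m(\tfrac12)=\tfrac1{16},\qquad m'(\tfrac12)=\tfrac{13}{128},\qquad m''(\tfrac12)=\tfrac{127}{1024}.
\]
We parametrize the two couplings by two small positive numbers $\delta$ and $\tau$:
\begin{equation}\label{param}
x_c=\tfrac12-\delta,\qquad \theta_c=\tfrac12+\tau,\qquad \kappa=m'(x_c),\qquad \nu=\frac{m(x_c)-\kappa x_c}{\theta_c}.
\end{equation}
Thus $(\kappa,\nu)$ is close to $(13/128,3/128)$. For $h>0$, let $x_h>0$ be the solution of
\[
h^2=xa''(x)-a'(x)=\tfrac14x^2+\tfrac12x^4 .
\]
The field $h$ will range over the open interval $\HH=\{h>0:\ \frac12-2\delta<x_h<x_c\}$.

\subsection{The loss of simultaneity}
Call a curve \emph{strictly increasing} if all three coordinates increase strictly along it.

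\begin{thm}\label{thm_sim}
Let $\delta$ be sufficiently small, and let $\tau$ be sufficiently small depending on $\delta$. There are constants $\beta_c>1$ and $K>0$ such that the following holds for each $h\in\HH$ and all $\beta$ close enough to $\beta_c$. The Parisi measure $\zeta_\beta$ is unique, and all three species have full symmetry breaking. Moreover:
\begin{enumerate}
\item[(a)] If $\beta<\beta_c$, then $\zeta_\beta$ is simultaneous for every pair of species. Its support consists of a point $(x_0,0,\theta)$ and a strictly increasing curve that starts strictly above this point in each coordinate. For fixed $x\in(x_h,x_c)$, the support point with first coordinate $x$ has second coordinate
\begin{equation}\label{BKT}
y_\beta(x)=\exp\Big(-\frac{K+o(1)}{\sqrt{\beta_c-\beta}}\Big)\qquad\text{as }\beta\uparrow\beta_c .
\end{equation}
\item[(b)] If $\beta\ge\beta_c$, then $\zeta_\beta$ is neither $(1,2)$-simultaneous nor $(1,3)$-simultaneous. Its support consists of a segment $[x_h,x_+]\times\{0\}\times\{\theta\}$, where $x_+\ge x_c$, followed by a strictly increasing curve.
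\item[(c)] The mass $\zeta_\beta(y=0)$ jumps upward by $\kappa(x_c-x_h)/\beta_c$ at $\beta_c$.
\item[(d)] As $\eta\downarrow0$,
\[
\zeta_{\beta_c}(0<y\le\eta)\sim\frac{3\kappa^2}{\beta_c\,m''(x_c)\log(1/\eta)},\qquad
\zeta_\beta(0<y\le\eta)=\eta^{\alpha(\beta)+o(1)}\quad\text{for }\beta>\beta_c .
\]
The exponent $\alpha$ is continuous and strictly increasing, and $\alpha(\beta)\asymp\sqrt{\beta-\beta_c}$.
\end{enumerate}
\end{thm}

\begin{remark}
A quadratic interaction rules out \eqref{BKT}. Indeed, for $q\le q'$ in the support of a minimizer, the identity $\nabla G=0$ gives
\[
\partial_iV(q')-\partial_iV(q)\le\frac{q_i'-q_i}{\beta^2(1-q_i^*)^2},\qquad \frac{q_i^*}{1-q_i^*}\le\beta^2\partial_iV(\one).
\]
So if $\xi$ contains the monomial $q_iq_j$, the bijection between species $i$ and $j$ is bi-Lipschitz, locally uniformly in $\beta$. Simultaneity alone gives no such bound. By \eqref{BKT}, the bijections $y\mapsto x$ in our model have no common modulus of continuity as $\beta\uparrow\beta_c$.
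\end{remark}

\subsection{The free energy}

\begin{thm}\label{thm_F}
In the setting of Theorem \ref{thm_sim}, the following statements hold.
\begin{enumerate}
\item[(a)] For every $h\in\HH$, the function $F(\cdot,h)$ is $C^\infty$ in a neighborhood of $\beta_c$, and real analytic in a punctured neighborhood of $\beta_c$.
\item[(b)] For every $h\in\HH$ and $\beta$ near $\beta_c$,
\[
\frac{\beta h}{3\sqrt{a''(x_h)}}-\frac{\partial F}{\partial h}(\beta,h)=
\begin{cases}
\exp\Big(-\dfrac{3K+o(1)}{\sqrt{\beta_c-\beta}}\Big)&\text{as }\beta\uparrow\beta_c,\\[2mm]
0&\text{if }\beta\ge\beta_c.
\end{cases}
\]
\item[(c)] For all $h\in\HH$ with at most one exception, $F(\cdot,h)$ is not analytic at $\beta_c$.
\end{enumerate}
\end{thm}

Part (b) exhibits the essential singularity in the magnetization of the first species. In particular, $F$ is not jointly analytic at $(\beta_c,h)$ for any $h\in\HH$. We do not know whether the exception allowed in (c) occurs.

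Here is the mechanism, stated informally. Where $y$ is small, $u$ is nearly equal to a constant $\theta$, which increases with $\beta$. If the support is parametrized by $t=\log y$, then to leading order
\begin{equation}\label{planar}
\ddot x+3\dot x=\ph(x),\qquad\text{where}\quad \ph(x)=\ph_\theta(x)=\frac2\kappa\big(m(x)-\kappa x-\nu\theta\big).
\end{equation}
By \eqref{param}, $\ph$ has a double zero at $x_c$ when $\theta=\theta_c$. For $\theta>\theta_c$, the solution tends to a zero $x_+$ of $\ph$ as $t\to-\infty$. Thus $y$ vanishes while $x$ is still in the interior of its support. For $\theta<\theta_c$ the zeros disappear, and the solution passes $x_c$ in a time of order $(\theta_c-\theta)^{-1/2}$.

\section{A criterion for minimizers}\label{sec_crit}

The first lemma is the analogue of Talagrand's criterion \cite[Prop.~2.1]{Tal}. The convexity behind it is used in \cite{CIM} for general multi-species models.

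\begin{lemma}\label{lem_conv}
Let $\zeta\in\MM$. If every point of $\Supp(\zeta)$ maximizes $G$ over $[0,1)^3$, then $\zeta$ is the unique minimizer of $B$.
\end{lemma}

\begin{proof}
Let $\tilde\zeta\in\MM$, and use a common $q^*$ in \eqref{B_def}. We have
\[
\frac1{\tilde\Delta_i}-\frac1{\Delta_i}\ge\frac{\Delta_i-\tilde\Delta_i}{\Delta_i^2},\qquad
\Delta_i(z)-\tilde\Delta_i(z)=\int(q_i-z)_+\,\dd(\tilde\zeta-\zeta).
\]
Integrating in $z$ gives $6(B(\tilde\zeta)-B(\zeta))\ge\beta^2\int G\,\dd(\zeta-\tilde\zeta)\ge0$. Equality forces $\tilde\Delta_i=\Delta_i$ for each $i$, and an element of $\MM$ is determined by its marginals.
\end{proof}

Set $J(x)=(a'(x)+h^2)/x$. Since $J'(x)=(xa''(x)-a'(x)-h^2)/x^2$, this function decreases on $(0,x_h]$ and increases afterward. Moreover,
\begin{equation}\label{J_min}
J(x_h)=a''(x_h),\qquad J'(x_h)=0,\qquad J''(x_h)>0 .
\end{equation}
We write $[p,p']$ for the box $\{q:p\le q\le p'\}$.

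\begin{lemma}\label{lem_box}
Let $\zeta\in\MM$ have support $\{q^0\}\cup\Gamma$. Here $q^0=(x_0,0,\theta)$ with $0<x_0\le x_h$ and $\theta>0$, and $\Gamma$ is a continuous nondecreasing curve from some $q^1\ge q^0$ to $q^*$. Assume that $\beta^2\le4/3$, that $q_1^*\ge1/3$, and that
\begin{enumerate}
\item[(i)] $\nabla G=0$ on $\Supp(\zeta)$;
\item[(ii)] $G\le G(q^0)=G(q^1)$ on $[q^0,q^1]$;
\item[(iii)] $\nabla^2G(q^*)$ annihilates a vector with positive entries.
\end{enumerate}
Then $\zeta$ is the unique minimizer of $B$.
\end{lemma}

\begin{proof}
By (i) and (ii), $G$ is constant on the support. We show that this constant is the maximum of $G$.

On $[0,q^0]$ the functions $D_i$ are constant. By (i), we have $\partial_xG=x(J(x)-J(x_0))\ge0$ and $\partial_uG=\frac32(1-u/\theta)\ge0$ there. Hence $G\le G(q^0)$ on $[0,q^0]$.

Next consider a point $q^*+z$ with $z\ge0$. The matrix $M=\nabla^2G(q^*)$ has nonnegative off-diagonal entries. If $b$ is the vector in (iii), then
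\[
\langle z,Mz\rangle=-\sum_{i<j}M_{ij}b_ib_j(z_i/b_i-z_j/b_j)^2\le0 .
\]
Since $a'''\le5/2$ on $[0,1]$ and $\kappa+\nu\le1/6$, the third-order Taylor remainder of $V$ is at most
\[
\tfrac5{12}z_1^3+\tfrac1{18}z_2^3+(\kappa z_1+\nu z_3)z_2^2\le\tfrac7{12}z_1^3+\tfrac16(z_2^3+z_3^3).
\]
The remainder of $\sum_ig_i$ is at least $\sum_iz_i^3/(3\beta^2(1-q_i^*)^3)\ge\frac{27}{32}z_1^3+\frac14(z_2^3+z_3^3)$. Thus $G(q^*+z)\le G(q^*)$.

Finally, let $q$ be arbitrary. Choose a chain
\[
0=p^0\le p^1=q^0\le p^2=q^1\le\dots\le p^{l-1}=q^*\le p^l=q\vee q^*,
\]
with $p^2,\dots,p^{l-1}\in\Gamma$. The mixed second derivatives of $G$ are nonnegative, so $G(p)+G(p')\le G(p\vee p')+G(p\wedge p')$. Apply this to $q\wedge p^j$ and $p^{j-1}$, and sum over $j$, to get
\[
G(q)-G(0)\le\sum_{j=1}^l\Big[\max_{[p^{j-1},p^j]}G-G(p^{j-1})\Big].
\]
The first summand equals $G(q^0)-G(0)$, and the second and last are zero. By (i), each of the others is $O(\|p^j-p^{j-1}\|_1^2)$. Refining the chain gives $G(q)\le G(q^0)$, and Lemma \ref{lem_conv} applies.
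\end{proof}

\section{Construction of a smooth family of solutions}\label{sec_ode}

Let $I=[\frac12-2\delta,\frac12+\delta]$. Fix $\delta$ so small that $m'>0$, $m''>0$ and $|\ph'|\le1/2$ on $I$. Note that $\ph'=2(m'/\kappa-1)$ does not depend on $\theta$. The function $\ph$ is strictly convex on $I$, and
\begin{equation}\label{phi_c}
\ph(x_c)=\frac{2\nu}{\kappa}(\theta_c-\theta),\qquad \ph'(x_c)=0,\qquad \ph''(x_c)=\frac{2m''(x_c)}\kappa .
\end{equation}
The parameter $\theta$ will always be close to $\theta_c$. For $\theta>\theta_c$, let $x_+=x_+(\theta)$ be the zero of $\ph$ to the right of $x_c$. For $\theta\le\theta_c$, set $x_+=x_c$.

\subsection{The differential equation}
Suppose the support of a minimizer contains a smooth, strictly increasing curve. Parametrize it by $t=\log y$, and let $\mu/\beta$ be the distribution function of the measure along it. Differentiating $\nabla G=0$ and the definition of $D_i=D_i(q_i)$ gives
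\begin{equation}\label{ode}
\frac{\dot q_i}{D_i^2}=\frac{\dd}{\dd t}\,\partial_iV(q),\qquad \dot D_i=-\mu\dot q_i,\qquad i=1,2,3.
\end{equation}
These equations involve neither $\beta$ nor $h$. An equation of this type also appears in the work of Huang and Sellke on algorithmic thresholds \cite{HS}. Put
\[
v=\dot x,\qquad c=\kappa x+\nu u,\qquad R=(y/v)^3,\qquad k=k(D_3)=\frac{\nu D_3^2}{1-D_3^2}.
\]
The first group of equations in \eqref{ode} reads
\begin{equation}\label{D12}
D_1^{-2}=a''(x)+\kappa Rv^2,\qquad D_2^{-2}=1+y(2c+\kappa v+\nu y^3k),
\end{equation}
together with $\dot u=y^3k$. We now take \eqref{D12} as the definition of $D_1$ and $D_2$. With $e_1=2D_1^{-3}$ and $e_2=2D_2^{-3}+\nu y^6kk'$, the equations for $\dot D_1$ and $\dot D_2$ become
\begin{equation}\label{linear}
e_1\mu+\kappa R\dot v=a'''(x)+3\kappa Rv,\qquad e_2\mu-\kappa\dot v=2c+3\kappa v+6\nu y^3k .
\end{equation}
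These two equations determine $\mu$ and $\dot v$. In particular,
\begin{equation}\label{mu}
\mu=\frac{a'''(x)+R(2c+6\kappa v+6\nu y^3k)}{e_1+Re_2}.
\end{equation}
Adding $\dot x=v$, $\dot y=y$, $\dot u=y^3k$ and $\dot D_3=-\mu y^3k$, we obtain an analytic system for $(x,v,y,u,D_3)$. Conversely, each of its solutions with $x,v,y,u>0$ and $0<D_3<1$ is a strictly increasing curve satisfying \eqref{ode}.

The system is singular at $v=0$. To regularize it, let $d(\theta)=\sqrt{\theta/(\theta+3/2)}$. Where $\ph(x)>0$, introduce coordinates $r$, $w$ and $E=(E_1,E_2)$ by
\begin{equation}\label{coords}
y=\ph(x)r,\qquad v=\ph(x)w,\qquad u=\theta+yE_1,\qquad D_3=d(\theta)+yE_2 .
\end{equation}
Then $R=(r/w)^3$. The quantity $a'''-e_1m$ is an analytic multiple of $Rv^2$, and $e_2m-2c-\kappa\ph$ is an analytic multiple of $y$. Therefore \eqref{linear} and \eqref{mu} give
\begin{equation}\label{mu_reg}
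\mu=m(x)+\ph\, r^3A_0,\qquad \dot v=\ph\,(1-3w+rA_1).
\end{equation}
Here and below, each $A_j$ is analytic in $(x,r,w,E,\theta,\tau)$ for $w>0$ and small $|r|$, including at points where $\ph=0$. In the time $s$ defined by $\dd s=w\,\dd t$, the system becomes
\begin{equation}\label{reg}
\begin{aligned}
\frac{\dd x}{\dd s}&=\ph(x), & \frac{\dd w}{\dd s}&=\frac1w-3-\ph'(x)w+rA_2,\\
\frac{\dd r}{\dd s}&=r\Big(\frac1w-\ph'(x)\Big),\qquad & \frac{\dd E}{\dd s}&=-\frac Ew+rA_3 .
\end{aligned}
\end{equation}
Let $\rho=\log r$ and $n=(w,E)$, and write the right-hand column as $\dd n/\dd s=\YY(x,\rho,n,\theta)$. Let
\[
Q=\{\tfrac14\le w\le\tfrac12,\ |E|\le\tfrac1{100}\}.
\]
By inspection of \eqref{mu_reg} and \eqref{reg}, there is $r_0=e^{\rho_0}>0$, independent of small $\tau$, with the following properties. For $x\in I$ and $0<r\le r_0$, the field $\YY$ points into $Q$ on its boundary, and on $Q$ we have
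\begin{equation}\label{damp}
\frac{\dd\rho}{\dd s}\ge1,\qquad \langle z,(\partial_n\YY)z\rangle\le-\tfrac32|z|^2,\qquad |\partial_\rho\YY|\le Cr\le\tfrac1{200}.
\end{equation}
All partial derivatives of $\YY$ are bounded in this region. Also, wherever $\ph>0$,
\begin{equation}\label{mu_inc}
\frac{\dd\mu}{\dd s}=\ph\cdot\big(m'(x)+O(r^3)\big)>0 .
\end{equation}

\subsection{The lower end of the support}
When $\theta<\theta_c$, the curve will continue down to a point with $x$ close to $x_h$. There a small gap separates it from an isolated atom. We first construct the gap. In this subsection, $h\in\HH$ is fixed and constants may depend on it.

\begin{lemma}\label{lem_gap}
For $\theta$ near $\theta_c$ and small $\eps>0$, there are points $q^0=(x_0,0,\theta)$ and $q^1=(x_1,y_1,u_1)$ with $y_1=\eps^2$, numbers $\mu_0,v_1>0$, and positive continuous functions $D_i$ on $[0,q_i^1]$, with the following properties.
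\begin{enumerate}
\item[(a)] $D_i$ is constant on $[0,q_i^0]$ and has slope $-\mu_0$ on $[q_i^0,q_i^1]$. Also $D_1(0)^{-2}=J(x_0)$ and $D_3(0)=d(\theta)$.
\item[(b)] The function $G$ in \eqref{G_def} satisfies $\nabla G(q^0)=\nabla G(q^1)=0$, and $G\le G(q^0)=G(q^1)$ on $[q^0,q^1]$. The relations \eqref{D12} hold at $q^1$ with $v=v_1$.
\item[(c)] The quantities $(x_h-x_0)/\eps^3$, $(x_1-x_0)/\eps^3$, $(u_1-\theta)/\eps^6$, $v_1/\eps^2$ and $\mu_0$ extend to positive analytic functions of $(\eps,\theta)$ near $(0,\theta_c)$. At $\eps=0$ we have $\mu_0=c_h$, where $c_h=\kappa x_h+\nu\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Impose (a). Then $\nabla G(q^0)=0$, and
\[
\nabla G=\big(\tfrac13\kappa y^3-P_1(x),\ \ cy^2-P_2(y),\ \ \tfrac13\nu y^3-P_3(u)\big),
\]
where
\[
P_1(x)=\int_{x_0}^x(D_1^{-2}-a''),\qquad P_2(y)=\int_0^y(D_2^{-2}-1),\qquad P_3(u)=\int_\theta^u(D_3^{-2}-1).
\]
Introduce six unknowns $X,L,U,Z,b_1,b_2$ by
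\begin{gather*}
x_0=x_h-\eps^3X,\qquad x_1=x_0+\eps^3L,\qquad u_1=\theta+\eps^6U,\\
v_1=\eps^2Z,\qquad D_2(0)^{-2}=1+\eps^4b_1,\qquad \mu_0=c_h+\eps^2b_2 .
\end{gather*}
Write $a_3=a'''(x_h)$ and $\omega=a_3-2c_h\,a''(x_h)^{3/2}=\kappa\, a''(x_h)^{3/2}\ph(x_h)>0$. For bounded $l$ and $\eta$, Taylor expansion and \eqref{J_min} give
\begin{align*}
P_1'(x_0+\eps^3l)&=\eps^3(a_3X-\omega l)+O(\eps^5),\\
P_2(\eps^2\eta)-c_h(\eps^2\eta)^2&=\eps^6(b_1\eta+b_2\eta^2+c_h^2\eta^3)+O(\eps^8).
\end{align*}
On $[q^0,q^1]$ we also have $c=c_h+O(\eps^3)$, $\int P_1=O(\eps^9)$ and $\int P_3=O(\eps^{12})$.

Divide the three equations $\nabla G(q^1)=0$ by $\eps^6$, the two equations \eqref{D12} by $\eps^3$ and $\eps^4$ respectively, and the equation $G(q^1)=G(q^0)$ by $\eps^8$. For $Z>0$, the resulting six equations are analytic at $\eps=0$. There they read
\begin{align*}
a_3XL-\tfrac12\omega L^2&=\tfrac13\kappa, & b_1+b_2+c_h^2&=0, & \tfrac{3}{2\theta}U&=\tfrac13\nu,\\
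a_3X-\omega L&=0, & b_1+2b_2+3c_h^2&=\kappa Z, & \tfrac12b_1+\tfrac13b_2+\tfrac14c_h^2&=0 .
\end{align*}
A solution is
\[
L=\sqrt{\frac{2\kappa}{3\omega}},\quad X=\frac{\omega L}{a_3},\quad U=\frac{2\nu\theta}9,\quad b_1=\frac{c_h^2}2,\quad b_2=-\frac{3c_h^2}2,\quad Z=\frac{c_h^2}{2\kappa}.
\]
The Jacobian of the first column in $(X,L)$ has determinant $-a_3\omega L\ne0$. The other four equations form an invertible linear system in the other four unknowns. The implicit function theorem therefore gives everything except the inequality in (b).

To prove that inequality, note that on $[x_0,x_1]$ we have $P_1''\le-\omega/2$ and $P_1'''=O(1)$. Since $P_1'(x_1)=\kappa y_1^3/v_1>0$, we also have $0<P_1'\le C\eps^3$ there. The derivative $P_3'$ is bounded below by a positive constant. Fix $y\in[0,y_1]$ and put $p=y^3/3$. The maximum of $G$ over $(x,u)\in[x_0,x_1]\times[\theta,u_1]$ is then attained at $(P_1^{-1}(\kappa p),P_3^{-1}(\nu p))$. Call this maximum $\tilde G(y)$. We have $\tilde G(0)=\tilde G(y_1)=G(q^0)$ and $\tilde G'(y)=yf(y)$, where
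\[
f(y)=y\chi(y^3/3)-\frac{P_2(y)}y,\qquad \chi(p)=\kappa P_1^{-1}(\kappa p)+\nu P_3^{-1}(\nu p).
\]
The equation $\partial_yG(q^1)=0$ says that $f(y_1)=0$. The first relation in \eqref{D12} gives $\chi'(y_1^3/3)=\kappa v_1/y_1^3+\nu k$, and the second then gives $f'(y_1)=0$.

The formulas for the derivatives of an inverse function show that $\chi'\ge\eps^{-3}/C$, $\chi''>0$ and $\chi'''>0$ for small $\eps$. Hence on $[y_1/4,y_1]$,
\[
f'''=8y\chi'+9y^4\chi''+y^7\chi'''+O(1)>0 .
\]
By Rolle's theorem, $f$ has at most one zero in $[y_1/4,y_1)$. On the other hand,
\[
f(\eps^2\eta)=-\eps^4c_h^2(\eta-1)(\eta-\tfrac12)+O(\eps^5)\qquad\text{uniformly for }\eta\in[0,1].
\]
So $f<0$ on $[0,y_1/4]$ and $f(3y_1/4)>0$. Thus $\tilde G$ first decreases and then increases, and its maximum is at the endpoints.
\end{proof}

Next we follow the solution from $q^1$ until it enters $Q$.

\begin{lemma}\label{lem_layer}
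There are $x_L\in(x_h,x_c)$ and $\rho_L<\rho_0$ such that the following holds for $\theta$ near $\theta_c$ and small $\eps$. The solution of \eqref{ode} with initial state $(x_1,v_1,y_1,u_1,D_3(u_1))$ reaches $x=x_L$ in bounded time $t$. Until then, $\mu$ is strictly increasing and exceeds $\mu_0$. As $\eps$ varies, the arrival points with $\rho<\rho_L$ form a graph $n=W_L(\rho,\theta)\in Q$ over $(-\infty,\rho_L)$. The function $W_L$ is analytic, each of its derivatives is bounded, and $|\partial_\rho W_L|\le1/100$.
\end{lemma}

\begin{proof}
Consider first the solution of \eqref{planar} with $\theta=\theta_c$ and initial state $(x,v)=(x_h,0)$. Its coordinate $w=v/\ph$ starts at $0$, and we have $\dot x=\ph w$ and $\dot w=1-3w-\ph'w^2$. Since $\ph'<0$ to the left of $x_c$, the value $w=3/10$ is reached in finite time, at a point $(x_L,v_L)$ with $x_L<x_c$. Up to and slightly beyond this time, $\ph-3v$ is bounded below by a positive constant.

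For the full system, let $t_1=\log y_1$ and $\ell=t-t_1$. We use $z=v-v_1$ as the independent variable, ranging from $0$ to slightly beyond $v_L$. The equations are
\begin{equation}\label{layer}
\frac{\dd}{\dd z}(x,\ell,E)=\frac1{\dot v}\big(v,\ 1,\ -E+y^2k\,(1,-\mu)\big),\qquad y=\eps^2e^\ell,\qquad R=\Big(\frac{\eps^2e^\ell}{v_1+z}\Big)^3 .
\end{equation}
While $x\in I$ and $(\ell,E)$ is bounded, we have $R\le C(1+z/\eps^2)^{-3}$ and $Rv=O(\eps^2)$. So \eqref{linear} gives
\[
\dot v=\frac{\ph(x)-3v}{1+R\,a''(x)^{-3/2}}+O(\eps^2),
\]
which is bounded below near the planar solution.

Since $\partial_{t_1}=\frac12\eps\,\partial_\eps$, Lemma \ref{lem_gap}(c) shows that every derivative of $R$ in $(\ell,t_1,\theta)$ is $O(R)$. Hence the right-hand side of \eqref{layer} differs from $(z,1,-E)/(\ph-3z)$ by $O(R+\eps^2)$, and the same holds for each derivative in $(x,\ell,E,t_1,\theta)$. The $z$-integral of this error is $O(\eps^2)$. The initial state is $(x_h,0,0)+O(\eps^3)$, again with all derivatives. By Gr\"onwall's inequality, the solution is within $O(\eps^2)$ of the planar solution with parameter $\theta$, together with each derivative in $(t_1,\theta)$. The planar solution does not depend on $t_1$, and it crosses $x=x_L$ transversally. So at the crossing,
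\[
\rho=t_1+\bar\rho(\theta)+O(\eps^2),\qquad n=\bar n(\theta)+O(\eps^2),\qquad \bar n(\theta_c)=(\tfrac3{10},0,0),
\]
where $\bar\rho$ and $\bar n$ are analytic and the error bounds also hold for derivatives. This proves the claims about $W_L$.

For the monotonicity, regard \eqref{mu} as an analytic function of the independent variables $(x,v,y,u,D_3,R)$. It equals $m(x)$ when $R=0$. Since $\dot R=3R(1-\dot v/v)$,
\[
\dot\mu=m'(x)v-3R\,\frac{\dot v}{v}\,\partial_R\mu+O(R).
\]
When $v=y=0$, we have $\mu=(e_1m+2Rc)/(e_1+2R)$ with $e_1=2(a'')^{3/2}$. Along our solution, $R$ is bounded and $m-c$ is bounded below by a positive constant. Thus $\partial_R\mu\le-1/C$ for small $v$ and $\eps$. It follows that there is $v_0>0$, independent of $\eps$, such that the second term dominates the third when $v\le v_0$. When $v\ge v_0$, we have $R=O(\eps^6)$ and the first term dominates. So $\dot\mu>0$. The same expression for $\mu$ shows that its initial value is at least $c_h+1/C>\mu_0$.
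\end{proof}

\subsection{Smoothness across the transition}
For $\theta<\theta_c$, let $\Sigma_\theta$ be the union of the forward orbits of \eqref{reg} issuing from the graph in Lemma \ref{lem_layer}.

For $\theta>\theta_c$, the system \eqref{reg} has an equilibrium $(x,r,w,E)=(x_+,0,w_+,0)$. Here $w_+\in(\frac14,\frac13)$ is determined by
\begin{equation}\label{w_plus}
1-3w_+-\ph'(x_+)w_+^2=0 .
\end{equation}
The linearization is block triangular. The $(x,r)$ block has the positive eigenvalues $\ph'(x_+)$ and $1/w_+-\ph'(x_+)$, and the $n$ block is stable by \eqref{damp}. By the unstable manifold theorem, the local unstable manifold is the graph of a function $n$ that is analytic in $(x,r,\theta)$. Let $\Sigma_\theta$ be the union of the forward orbits of its points with $x>x_+$ and $r>0$. This surface does not depend on $h$.

In both cases, orbits are stopped when $r=r_0$ or $x=\frac12+\delta$. Let
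\[
\Omega_\theta=\{(x,\rho):\ x_+(\theta)<x<\tfrac12+\delta,\ \rho<\rho_0\}.
\]

\begin{prop}\label{prop_W}
For $\theta\ne\theta_c$ close to $\theta_c$, the part of $\Sigma_\theta$ over $\Omega_\theta$ is a graph $n=W(x,\rho,\theta)\in Q$, and $W$ is analytic. The function $W$ has a $C^\infty$ extension across $\theta=\theta_c$. At $\theta=\theta_c$, its graph is invariant under \eqref{reg} and satisfies
\begin{equation}\label{W_bounds}
|E|+|\partial_\rho W|\le Cr,\qquad |\partial_xW|+|\partial_\theta W|\le C,
\end{equation}
where $C$ does not depend on $h$ or on small $\tau$.
\end{prop}

The proof uses the usual mechanism for the smoothness of invariant manifolds \cite{Fen}: contraction toward the surface dominates the stretching along it. We give the details because the two sides have different boundary conditions.

\begin{proof}
\emph{Step 1: the graph property.} Since $x$ evolves autonomously, the flow carries a curve in one section $\{x=\text{const}\}$ to a curve in another. The slope $S=\dd n/\dd\rho$ of such a curve satisfies
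\begin{equation}\label{riccati}
\frac{\dd S}{\dd s}=\partial_\rho\YY+(\partial_n\YY)S+\frac{S^w}{w^2}\,S,
\end{equation}
where $S^w$ is the $w$-component of $S$. While $|S|\le1/100$, \eqref{damp} gives $\dd|S|/\dd s\le-|S|+Cr$, so the bound $|S|\le1/100$ persists. Thus a graph over a half-line $\rho<\rho_1$ with this slope bound remains a graph. It covers all of $\rho<\rho_0$ once the elapsed time exceeds $\rho_0-\rho_1$.

For $\theta<\theta_c$, start from $x=x_L$. The time needed to reach $x_c$ tends to infinity as $\theta\uparrow\theta_c$. For $\theta>\theta_c$, start from sections of the local unstable manifold arbitrarily close to $x_+$. On these, $S=r\,\partial_rn$ is small for small $r$. In both cases we obtain an analytic graph that covers $\Omega_\theta$. Its invariance is expressed by
\begin{equation}\label{pde}
\ph\,\partial_xW+\Big(\frac1{W^w}-\ph'\Big)\partial_\rho W=\YY(x,\rho,W,\theta).
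\end{equation}

Let $s_0$ be the initial time of an orbit. This is the time at which $x=x_L$ if $\theta<\theta_c$, and it is $-\infty$ if $\theta>\theta_c$. Since $r$ is increasing,
\begin{equation}\label{S_bound}
|\partial_\rho W|\le e^{-(s-s_0)}+Cr .
\end{equation}
For $\theta>\theta_c$, the equation for $E$ gives $|E|\le Cr$ in the same way.

\emph{Step 2: bounds on all derivatives.} Let $b=|\ph'|+|\partial_\rho W|$, and fix $\iota>0$. We claim that the total time any orbit spends in $\{b>\iota\}$ is bounded, uniformly for $\theta$ close enough to $\theta_c$. Indeed, $\ph=\dd x/\dd s$ is bounded below on $\{|\ph'|>\iota/2\}$ for such $\theta$. The time spent in $\{|\partial_\rho W|>\iota/2\}$ is bounded by \eqref{S_bound}, because $\dd\rho/\dd s\ge1$ and $\rho<\rho_0$.

Order the multi-indices $\gamma=(\gamma_x,\gamma_\rho,\gamma_\theta)$ first by $|\gamma|$ and then by $\gamma_x+2\gamma_\theta$. The first two correspond to $W$ and $\partial_\rho W$, which are bounded. For any later $\gamma$, applying $\partial^\gamma$ to \eqref{pde} gives, along orbits,
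\begin{equation}\label{jets}
\frac{\dd}{\dd s}\partial^\gamma W=(\partial_n\YY+M_\gamma)\,\partial^\gamma W+T_\gamma,\qquad\|M_\gamma\|\le C_\gamma b .
\end{equation}
Here $M_\gamma$ depends only on $\ph'$, $W$ and $\partial_\rho W$. The term $T_\gamma$ is a polynomial in derivatives of $W$ that precede $\gamma$, with bounded smooth coefficients depending on $(x,\rho,W,\theta)$.

To verify \eqref{jets}, list the terms from the Leibniz rule that contain a derivative of order $|\gamma|$. The derivative $\partial^\gamma W$ itself arises when one $\partial_x$ falls on $\ph$, when one $\partial_\rho$ falls on $1/W^w$, or when all derivatives fall on $1/W^w$. These terms carry a factor $\ph'$ or $\partial_\rho W$. In every other such term, a $\partial_\theta$ has been replaced by $\partial_x$ or $\partial_\rho$, or a $\partial_x$ by $\partial_\rho$. This lowers $\gamma_x+2\gamma_\theta$.

Take $\iota=1/(2C_\gamma)$. By \eqref{damp} and the claim above, the propagator of the homogeneous part of \eqref{jets} from time $s'$ to time $s$ has norm at most $Ce^{-(s-s')}$. By induction, $T_\gamma$ is bounded. For $\theta<\theta_c$, the initial values at $x_L$ are uniformly bounded by Lemma \ref{lem_layer} and \eqref{pde}. For fixed $\theta>\theta_c$, the derivative $\partial^\gamma W$ stays bounded as $s\to-\infty$, because $\partial_\rho=r\partial_r$ and the unstable manifold is analytic. So the initial term vanishes in that case. We conclude that for every $\gamma$ there is $\iota_\gamma>0$ such that $\partial^\gamma W$ is uniformly bounded for $0<|\theta-\theta_c|<\iota_\gamma$. For $\theta>\theta_c$, the bounds are independent of $h$ and $\tau$.

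\emph{Step 3: the two limits agree.} By Step 2, each $\partial^\gamma W$ has bounded one-sided limits on $\Omega_{\theta_c}$ as $\theta\to\theta_c$, and the convergence is locally uniform. These limits satisfy \eqref{riccati}, \eqref{pde} and \eqref{jets}. Let $Z_\gamma$ be the difference of the two limits. On either limiting graph, orbits exist for all negative times, with $x\to x_c$ and $r\to0$.

Subtract the two equations \eqref{pde}, and use \eqref{damp}, the convexity of $Q$, and $|\partial_\rho W|\le1/100$. This gives $\dd|Z_0|/\dd s\le-|Z_0|$ along the orbits of one of the graphs. Since $Z_0$ is bounded as $s\to-\infty$, it vanishes. Hence the two limits of $\partial_\rho W$ agree as well. For later $\gamma$, induction shows that $Z_\gamma$ solves the homogeneous part of \eqref{jets}. Since $b\to0$ as $s\to-\infty$ and $Z_\gamma$ is bounded, again $Z_\gamma=0$.

Thus $W$ is $C^\infty$ across $\theta=\theta_c$. The bounds \eqref{W_bounds} are inherited from the side $\theta>\theta_c$.
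\end{proof}

\section{Proof of main results}\label{sec_proof}

\subsection{Identification of the Parisi measure}
At the top of the support we need $D_i=\beta(1-q_i)$ for each $i$. Use $(x,y,\theta)$ as coordinates on the graph of $W$, and define $\beta_i=D_i/(1-q_i)$ there.

\begin{lemma}\label{lem_top}
For small $\tau$, there is $\beta_c=1+\frac{11}4\tau+O(\tau^2)$ and a $C^\infty$ map $\beta\mapsto(x^*,y^*,\theta)$, defined near $\beta_c$, that solves $\beta_1=\beta_2=\beta_3=\beta$. It is analytic for $\beta\ne\beta_c$. We have $\theta(\beta_c)=\theta_c$, $\theta'(\beta_c)>0$, and
\[
(x^*,y^*)(\beta_c)\in[\tfrac12,\tfrac12+5\tau]\times[\tau,5\tau].
\]
Neither $\beta_c$ nor the restriction of the map to $\beta\ge\beta_c$ depends on $h$.
\end{lemma}

\begin{proof}
Work at $\theta=\theta_c$ in the rectangle above. There $\ph$ is bounded below independently of $\tau$, so $r=O(\tau)<r_0$. By \eqref{W_bounds}, we have $E=O(\tau)$, and the derivatives of $n$ in $(x,y,\theta)$ are $O(1)$. Hence \eqref{D12} and \eqref{coords} give
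\begin{align*}
\beta_1&=\frac{a''(x)^{-1/2}}{1-x}+O(\tau^3)=1+\tfrac{15}8(x-\tfrac12)+O(\tau^2),\\
\beta_2&=1+\lambda y+O(\tau^2),\qquad\text{where }\lambda=1-c-\tfrac12\kappa v\in[\tfrac34,1],\\
\beta_3&=\frac{d(\theta_c)}{1-\theta_c}+O(\tau^2)=1+\tfrac{11}4\tau+O(\tau^2).
\end{align*}
They also show that the Jacobian matrix of $(\beta_1,\beta_2,\beta_3)$ in $(x,y,\theta)$ is $\operatorname{diag}(\frac{15}8,\lambda,\frac{11}4)+O(\tau)$.

The difference $\beta_1-\beta_3$ is negative at $x=\frac12$ and positive at $x=\frac12+5\tau$. The difference $\beta_2-\beta_3$ is negative at $y=\tau$ and positive at $y=5\tau$. By the Poincar\'e--Miranda theorem, the three functions agree at some point. Let $\beta_c$ be their common value there, and apply the inverse function theorem. The last assertion holds because $W$ does not depend on $h$ for $\theta\ge\theta_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sim}]
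For $\beta$ near $\beta_c$, take the point of the graph given by Lemma \ref{lem_top}. Let $q^*=q^*(\beta)$ be its overlap vector, and follow its orbit backward.

Suppose first that $\beta\ge\beta_c$, so that $\theta\ge\theta_c$. By \eqref{D12}, \eqref{coords} and \eqref{mu_reg}, as $s\to-\infty$ we have
\[
q\to(x_+,0,\theta),\qquad (D_1,D_2,D_3)\to\big(a''(x_+)^{-1/2},\,1,\,d(\theta)\big),\qquad\mu\to m(x_+).
\]
Extend the curve by the segment from $q^0=q^1=(x_h,0,\theta)$ to $(x_+,0,\theta)$. On this segment set $\mu=m(x)$, $D_1=a''(x)^{-1/2}$, $D_2=1$ and $D_3=d(\theta)$. Then \eqref{ode} also holds on the segment, parametrized by $x$.

Suppose next that $\beta<\beta_c$. Going backward, the orbit reaches $x_L$ after a time that diverges as $\beta\uparrow\beta_c$. It is therefore one of the solutions in Lemma \ref{lem_layer}, with $\eps\to0$. Extend it by the straight segment from $q^0$ to $q^1$. On this segment set $\mu=\mu_0$, and take $D_i$ from Lemma \ref{lem_gap}.

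In both cases we have a nondecreasing path from $q^0$ to $q^*$ along which $\dd D_i=-\mu\,\dd q_i$. By \eqref{mu_inc} and Lemma \ref{lem_layer}, $\mu$ is positive and nondecreasing, and it is strictly increasing except on the gap. Its final value is $m(x^*)+O(\tau^3)<\beta$. Let $\zeta_\beta$ have distribution function $\mu/\beta$ along the path, with the remaining mass at $q^*$. Since $D_i=\beta(1-q_i^*)$ at $q^*$, our functions $D_i$ equal $\beta\Delta_i$.

We now check the hypotheses of Lemma \ref{lem_box}. We have $\nabla G(q^0)=0$, because $D_1(0)^{-2}=J(x_0)$ and $D_3(0)=d(\theta)$. Lemma \ref{lem_gap} covers the gap when there is one. The first equation in \eqref{ode} says that $\nabla^2G(q)\,\dot q=0$, which gives (i) and (iii). So $\zeta_\beta$ is the unique minimizer. Its support has the form stated in (a) and (b), and the assertions about simultaneity and full symmetry breaking follow.

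For (c), the mass $\zeta_\beta(y=0)$ equals $\mu_0/\beta$ when $\beta<\beta_c$, and $m(x_+)/\beta$ when $\beta\ge\beta_c$. The limits of these quantities at $\beta_c$ are $(\kappa x_h+\nu\theta_c)/\beta_c$ and $(\kappa x_c+\nu\theta_c)/\beta_c$.

For the asymptotics, recall that $\dd\log y=\dd s/w$, and note that $\int r\,\dd s\le r_0$. Integrate the equation for $w$ in \eqref{reg} from a point $(x,y,u)$ of the orbit to $q^*$, taking $x\ge x_L$ if $\beta<\beta_c$. This gives
\begin{equation}\label{log_y}
\log\frac{y^*}{y}=3\int_x^{x^*}\frac{\dd z}{\ph(z)}+O\Big(1+\int_x^{x^*}\frac{|\ph'(z)|}{\ph(z)}\,\dd z\Big).
\end{equation}
Let $\beta\uparrow\beta_c$ with $x\in[x_L,x_c)$ fixed. By \eqref{phi_c}, the error term is $O(|\log(\theta_c-\theta)|)$, while
\[
\int_x^{x^*}\frac{\dd z}{\ph(z)}\sim\frac{\pi\kappa}{\sqrt{2\nu\, m''(x_c)(\theta_c-\theta)}} .
\]
Between $q^1$ and $x=x_L$, the quantity $\log y$ changes by $O(1)$. This proves \eqref{BKT} for all $x\in(x_h,x_c)$, and also gives
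\begin{equation}\label{y1}
y_1=\exp\Big(-\frac{K+o(1)}{\sqrt{\beta_c-\beta}}\Big),\qquad\text{where}\quad K=\frac{3\pi\kappa}{\sqrt{2\nu\, m''(x_c)\,\theta'(\beta_c)}} .
\end{equation}

It remains to prove (d). Let $\beta\ge\beta_c$, and let $x$ be the first coordinate of the support point with $y=\eta$. By \eqref{mu_reg},
\[
\beta\,\zeta_\beta(0<y\le\eta)=\mu-m(x_+)\sim m'(x_+)(x-x_+)\qquad\text{as }\eta\downarrow0 .
\]
At $\beta_c$, \eqref{phi_c} and \eqref{log_y} give $\log(1/\eta)\sim3\kappa/(m''(x_c)(x-x_c))$, which proves the first formula. For $\beta>\beta_c$, we have $\log(x-x_+)\sim\ph'(x_+)s$ and $\log y\sim s/w_+$ as $s\to-\infty$. So the second formula holds with $\alpha=\ph'(x_+)w_+$. By \eqref{w_plus},
\[
\alpha^2+3\alpha=\ph'(x_+).
\]
The right-hand side is continuous and strictly increasing in $\beta$. By \eqref{phi_c}, it is of order $\sqrt{\beta-\beta_c}$.
\end{proof}

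\subsection{The order of the transition}

\begin{proof}[Proof of Theorem \ref{thm_F}]
The function $F$ is convex in each variable separately, being a limit of such functions. Let $\zeta$ be a minimizer at $(\beta,h)$. As the parameters vary, $B(\zeta)$ is a smooth upper bound for $F$ that touches it at $(\beta,h)$. Hence both partial derivatives of $F$ exist, and
\begin{equation}\label{dF}
\partial_\beta F=\frac\beta3\Big[V(\one)-\int V\,\dd\zeta\Big],\qquad
\partial_hF=\frac{\beta h}3D_1(0).
\end{equation}

(a) We express the entropy $F-\beta\,\partial_\beta F$ in terms of $q^*$ alone. Since $G$ is constant on $\Supp(\zeta_\beta)$ and $\nabla G(q^*)=0$, integration by parts gives
\[
V(q^*)-\int V\,\dd\zeta_\beta=-\sum_i\int_0^{q_i^*}g_i'\,\Delta_i'\,\dd z
=\sum_i\Big[\frac1{\beta^2}\int_0^{q_i^*}\frac{\dd z}{\Delta_i}-\partial_iV(q^*)(1-q_i^*)\Big].
\]
When we insert this into \eqref{B_def} and \eqref{dF}, the integrals cancel:
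\[
6(F-\beta\,\partial_\beta F)=\sum_i\log(1-q_i^*)-\beta^2\big[V(\one)-V(q^*)-\langle\nabla V(q^*),\one-q^*\rangle\big].
\]
The left-hand side equals $-6\beta^2\partial_\beta(F/\beta)$. By Proposition \ref{prop_W} and Lemma \ref{lem_top}, $q^*(\beta)$ is $C^\infty$ near $\beta_c$ and analytic away from $\beta_c$. The same is therefore true of $F(\cdot,h)$.

(b) We have $D_1(0)=J(x_0)^{-1/2}$. If $\beta\ge\beta_c$, then $x_0=x_h$, and so $J(x_0)=a''(x_h)$. If $\beta<\beta_c$, then \eqref{J_min} and Lemma \ref{lem_gap}(c) give
\[
J(x_0)-a''(x_h)\asymp(x_h-x_0)^2\asymp\eps^6=y_1^3 .
\]
Now apply \eqref{y1} and \eqref{dF}.

(c) For arbitrary $\beta,h>0$, let $q^0$ be the smallest point in the support of a minimizer, and let $x_0$ be its first coordinate. Theorem \ref{thm_BS} gives
\[
x_0D_1(0)^{-2}=\partial_xV(q^0)\ge a'(x_0)+h^2 .
\]
Hence $x_0>0$ and $D_1(0)^{-2}\ge J(x_0)\ge a''(x_h)$. So the difference in (b) is always nonnegative.

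For $h<h'$ in $\HH$, consider
\[
\Psi(\beta)=F(\beta,h)-F(\beta,h')+\beta\int_h^{h'}\frac{z\,\dd z}{3\sqrt{a''(x_z)}} .
\]
This is the integral of that difference over $[h,h']$. The integrand is continuous, because a differentiable convex function has a continuous derivative. The orbits used for $\beta\ge\beta_c$ do not depend on the field, so the second case of (b) holds on a single interval $[\beta_c,\beta_c+\iota)$ for all fields in $\HH$. Thus $\Psi=0$ on that interval. For $\beta$ slightly smaller than $\beta_c$, the integrand is nonnegative, and by (b) it is positive at $h$. Thus $\Psi(\beta)>0$.

It follows that $\Psi$ is not analytic at $\beta_c$. Therefore $F(\cdot,h)$ and $F(\cdot,h')$ cannot both be analytic at $\beta_c$.
\end{proof}

\end{document}
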